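# Ordinal Weights in 0-1 Optimization: How Rare Can a Meaningful Optimum Be?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the weights of a linear 0-1 problem are known only by their order, a meaningful optimal solution exists for some orderings and may fail to exist for others. We ask how small the fraction of orderings with such a solution can be. We consider problems with $n$ distinct weights and at most $N$ feasible solutions, all of the same cardinality. For large $n$ and every $N\ge n$, the least possible fraction is $e^{-E}$, where $E$ is within a factor $O(\log n)$ of $\min\{n,\sqrt n\log N\}$. In particular, it is $\exp(-n^{1/2+o(1)})$ when $N\ge n$ is polynomial in $n$, and it is exponentially small in $n$ if and only if $\log N=\Omega(\sqrt n)$. In our examples, the non-existence of a meaningful optimum is detected by comparing two greedy solutions.

**Keywords**: Optimization, Measurement Theory, Greedy Algorithms, Ballot Problems, Polynomial Method

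# 1 Introduction

Suppose that we can rank the edges of a graph by cost, but cannot say by how much one cost exceeds another. This is enough to find a cheapest spanning tree, since the answer does not depend on the numbers chosen to represent the ranking. For the traveling salesman problem it may or may not be enough. If the cheapest edges happen to form a tour, that tour is optimal for every choice of numbers. For other rankings, no tour is optimal for every choice. This paper asks how rare the favorable rankings of an optimization problem can be.

In the language of measurement theory [8], such weights are measured on an **ordinal scale**: any increasing transformation of them is an equally acceptable measurement. An optimal solution is **meaningful** if it stays optimal under all these transformations. We study problems whose feasible solutions all have the same cardinality, as spanning trees, tours and perfect matchings do. In such problems optimality is always preserved by the transformations $w\mapsto\alpha w+\beta$, $\alpha>0$, of an **interval scale**. Thus we are measuring what is lost in passing from interval data to ordinal data.

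Roberts [9] examined the meaningfulness of conclusions in combinatorial optimization. By a theorem of Gale [4], a problem of our kind has a meaningful optimum for every ordering exactly when its feasible solutions are the bases of a matroid. Pekeč [7] observed that a meaningful optimum must be a greedy solution, whatever the feasible set is. He also read this as a negative result: when the greedy algorithm fails, it is meaningless to ask for an optimum. These results do not count the orderings for which the failure occurs. We determine, up to logarithmic factors in the exponent, how far the negative result can be pushed.

Let $\mu(n,N)$ be the least possible fraction of strict orderings with a meaningful optimum, over all problems with $n$ variables and at most $N$ feasible solutions of equal cardinality. For large $n$ and every $N\ge n$ we prove that

$$
\exp\left(-C\,m\sqrt n\,\Lambda\right)\le \mu(n,N)\le \exp\left(-c\,m\sqrt n/\Lambda\right),
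$$

where $c,C>0$ are absolute constants and

$$
m=\min\{\ln N,\sqrt n\},\qquad \Lambda=\ln\frac{e\sqrt n}{m}. \tag{1}
$$

Note that $1\le\Lambda\le\ln n$.

The question can also be read as a ballot problem. Each of $n$ voters approves some of $N$ candidates, the election ends in a tie among all candidates, and the ballots are counted in random order. We ask for the probability that some candidate is never behind. The two-candidate case is classical; see [1] for its history and extensions, and [3] for a different, enumerative problem about approval ballots. Products of two-candidate examples give probabilities no smaller than $n^{-O(\log N)}$, which is far from the truth. We know of no earlier study of the worst case in terms of $n$ and $N$.

The lower bound rests on a statement about arbitrary set systems. Among any $N\ge2$ sets there is one, $x$, for which $O(d\log N)$ elements cover at least half of the symmetric difference between $x$ and each member within Hamming distance $d$ of it. This may be compared with the well-known halving argument, which gives a member $x$ and at most $\log_2N$ elements that *meet* each nonempty symmetric difference (see [6]). Our proof uses a polynomial argument taken from the work of Balister, Bollobás, Lee and Narayanan on line percolation [2].

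Section 2 gives the definitions. Section 3 constructs problems which rarely have a meaningful optimum. Section 4 shows that these constructions are nearly best possible and proves the main theorem.

# 2 Formulation of the Problem

We identify 0-1 vectors with subsets of $[n]=\{1,\ldots,n\}$ and write $x\triangle y$ for the symmetric difference. Let $F$ be a nonempty family of subsets of $[n]$, the **feasible solutions**. We call $F$ **uniform** if all its members have the same size. Given distinct positive weights $w_1,\ldots,w_n$, we consider the problem

$$
\min_{x\in F}\ \sum_{i\in x}w_i. \tag{2}
$$

A set $x\in F$ is a **meaningful optimal solution** if it solves (2) for the weights $f(w_1),\ldots,f(w_n)$ whenever $f:(0,\infty)\to(0,\infty)$ is strictly increasing.

For sets of equal size, we say that $x$ **dominates** $y$ if

$$
|\{i\in x:w_i\le t\}|\ \ge\ |\{i\in y:w_i\le t\}|\qquad\text{for every }t. \tag{3}
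$$

We use two greedy algorithms. The first is that of [7]. It scans the elements from the most expensive down, and excludes each one if this can be done feasibly. Its output, the **upper greedy solution**, is the unique $x\in F$ such that, for every other $y\in F$, the most expensive element of $x\triangle y$ lies in $y$.

The second scans from the cheapest element up, and includes each one if this can be done feasibly. Its output, the **lower greedy solution**, is the unique $x\in F$ such that, for every other $y\in F$, the cheapest element of $x\triangle y$ lies in $x$.

The following facts are known. Domination is the order used by Gale [4], and the second assertion is the linear case of Theorem 2 of [7], applied at both ends of the ordering.

**Proposition 1** *Let $F$ be uniform. Then $x\in F$ is a meaningful optimal solution if and only if it dominates every $y\in F$. In that case $x$ is both the upper and the lower greedy solution.*

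**Proof:** If (3) holds, then for every $j$ the $j$th cheapest element of $x$ costs no more than the $j$th cheapest element of $y$. Increasing transformations preserve these inequalities.

If (3) fails at $t$, then $x$ has more elements of weight above $t$ than $y$ has. Put $f(u)=\epsilon u$ for $u\le t$ and $f(u)=1+\epsilon u$ for $u>t$. For small $\epsilon>0$, this makes $y$ strictly cheaper than $x$.

For the second assertion, apply (3) at the smallest weight in $x\triangle y$ and just below the largest. ∎

In particular, the existence of a meaningful optimal solution depends only on the ordering of the weights. Let $\mu(F)$ be the fraction of the $n!$ orderings for which one exists. Let $\gamma(F)$ be the fraction for which the two greedy solutions coincide. We often view these fractions as probabilities for independent weights, uniformly distributed in $(0,1)$.

For uniform $F$,

$$
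2^{-n}\le\mu(F)\le\gamma(F). \tag{4}
$$

Indeed, a fixed $x\in F$ consists of the $|x|$ cheapest elements with probability $1/\binom n{|x|}$. We write $\mu(n,N)$ and $\gamma(n,N)$ for the minima of $\mu(F)$ and $\gamma(F)$ over uniform families of at most $N$ subsets of $[n]$. Adding elements that occur in no feasible solution changes neither fraction.

**Example:** If $F$ consists of two disjoint sets of size $h$, the classical ballot theorem gives $\mu(F)=2/(h+1)$. Making $k$ such choices on disjoint ground sets gives $n=2hk$, $N=2^k$ and $\mu(F)=(2/(h+1))^k$. For polynomial $N$ this is at least $\exp(-O(\log^2n))$.

**Example:** Our lower bound needs uniformity. Let $F$ consist of $x=\{a_1,\ldots,a_q\}$ and the $q$ sets obtained by replacing one $a_j$ with two new elements $b_j,c_j$. Nearly equal weights show that only $x$ can be a meaningful optimal solution. If it is one, then no $a_j$ is the most expensive of $a_j,b_j,c_j$. Hence $n/3+1$ solutions of unequal sizes already bring the fraction down to at most $(2/3)^{n/3}$.

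# 3 Constructions

Both of our constructions have two types of feasible solutions. A solution of the first type is almost never the lower greedy solution, because it has many competitors close to it. A solution of the second type is almost never the upper greedy solution, because it has many competitors farther away. Each type supplies the competitors for the other.

**Proposition 2** *For every integer $q\ge2$ there is a uniform family $F$ of $2q^2$ sets on $3q^2+q$ elements with $\gamma(F)\le 3q\,(2/3)^q$.*

**Proof:** Take elements $a_{rj},b_{rj},l_{rj}$ and $p_j$, for $r,j\in[q]$. Put

$$
R_r=\{a_{rj},b_{rj}:j\in[q]\},\qquad L_r=\{l_{rj}:j\in[q]\},\qquad L=L_1\cup\cdots\cup L_q.
$$

The feasible solutions are

$$
x_{rj}=(L\cup R_r)\setminus\{l_{rj}\},\qquad
y_{rj}=(L\cup R_r\cup\{p_j\})\setminus\{a_{rj},b_{rj}\}.
$$

Each has $q^2+2q-1$ elements.

Suppose that $x_{rj}$ is the lower greedy solution. For each $i\in[q]$ we have $x_{rj}\setminus y_{ri}=\{a_{ri},b_{ri}\}$ and $p_i\in y_{ri}\setminus x_{rj}$. So $p_i$ is not the cheapest of $a_{ri},b_{ri},p_i$. These $q$ triples are disjoint, so this event has probability $(2/3)^q$.

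Suppose that $y_{rj}$ is the upper greedy solution. For each $s\ne r$ and $i\in[q]$ we have $x_{si}\setminus y_{rj}=R_s$ and $l_{si}\in y_{rj}\setminus x_{si}$. So, for every $s\ne r$, the most expensive element of $R_s\cup L_s$ lies in $R_s$. This event has probability $(2/3)^{q-1}$.

Neither event depends on $j$. If the two greedy solutions coincide, one of the events occurs for some $r$. Hence $\gamma(F)\le q(2/3)^q+q(2/3)^{q-1}$. ∎

Thus fewer than $n$ solutions already give a fraction $e^{-\Omega(\sqrt n)}$. Taking $k$ independent copies, each on $n/k$ elements, would gain only a factor $\sqrt k$ in the exponent. The next construction gains a factor $k$.

**Proposition 3** *For all integers $q\ge8$ and $1\le k\le q/4$ there is a uniform family $F$ on $2q^2$ elements with*

$$
|F|\le q^4\binom qk^2\qquad\text{and}\qquad \gamma(F)\le 2^{1-kq/2}.
$$

**Proof:** The ground set is a disjoint union $L\cup R$ with $|L|=|R|=q^2$. Divide $R$ into rows $R_1,\ldots,R_q$ of size $q$. For a $k$-element set $I\subset[q]$, put $Z_I=L\cup\bigcup_{r\in I}R_r$. The feasible solutions are all sets of the following two types.

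1. $Z_I\setminus(E\cup\{l\})$, where $l\in L$ and $E$ consists of $k$ elements of a single row $R_r$, $r\in I$.
2. $(Z_I\setminus E)\cup\{p\}$, where $p\in R\setminus Z_I$ and $E$ consists of $k+2$ elements of a single row $R_r$, $r\in I$.

Each has $q^2+kq-k-1$ elements. Since $\binom q{k+2}\le\frac{q^2}{2k}\binom qk$, their number is at most

$$
kq^2\binom qk\left[\binom qk+\binom q{k+2}\right]\le q^4\binom qk^2.
$$

Suppose that the lower greedy solution $x$ has type 1, with index set $I$. Let $p$ be the cheapest element of $R\setminus Z_I$. Assume that some row $R_r$, $r\in I$, contains a set $E'$ of $k+2$ elements more expensive than $p$. Then $y=(Z_I\setminus E')\cup\{p\}$ is feasible, $x\setminus y\subseteq E'$, and $p\in y\setminus x$. So the cheapest element of $x\triangle y$ lies in $y$, a contradiction.

Every row indexed by $I$ therefore has at least $q-k-1$ elements cheaper than $p$. It follows that the $k(q-k-1)$ cheapest elements of $R$ all lie in these rows. The probability that this happens for some $I$ is at most

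$$
\binom qk\left(\frac kq\right)^{k(q-k-1)}
\le\left(e\left(\frac kq\right)^{q-k-2}\right)^k
\le(e\,2^{-q})^k\le2^{-kq/2}.
$$

Here we used $k/q\le1/4$ and $q-k-2\ge q/2$.

Now suppose that the upper greedy solution is $y=(Z_I\setminus E)\cup\{p\}$, of type 2, with $E\subseteq R_r$. Let $l$ be the most expensive element of $L$. Assume that some row $R_s$, $s\notin I$, has at most $k$ elements more expensive than $l$. Choose a $k$-element set $E'\subset R_s$ containing them, and put

$$
I'=(I\setminus\{r\})\cup\{s\},\qquad x=Z_{I'}\setminus(E'\cup\{l\}).
$$

Then $x$ is feasible, $x\setminus y\subseteq R_s\setminus E'$, and $l\in y\setminus x$. So the most expensive element of $x\triangle y$ lies in $y$, a contradiction.

Hence the $(k+1)(q-k)$ most expensive elements of $L\cup R$ all lie in $R$. This has probability at most $2^{-(k+1)(q-k)}\le2^{-kq/2}$. A common greedy solution has one of the two types, and adding the two bounds completes the proof. ∎

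# 4 Lower Bound

Given an arbitrary uniform family, we want a member $x$ that has a reasonable chance of dominating all the others. Competitors far from $x$ can be handled by slightly biasing the ordering in favor of $x$. To handle those close to $x$, we move a small set $W$ of elements to the two ends of the ordering. This works for a competitor $y$ when $W$ contains at least half of $x\triangle y$. The main difficulty is to choose $x$ so that a small $W$ suffices.

We begin with an auxiliary set of sequences. For $t\in[n]^k$, let $t^{a\to i}$ be the sequence obtained by replacing the entry in position $a$ with $i$. The following proof is the polynomial argument of [2], with a different count of the linear conditions.

**Lemma 4** *Let $k,r,K$ be positive integers with $16r<K\le n$. Let $S$ be a family of at most $2^k$ subsets of $[n]$, each of size at most $r$. Then there is a nonempty set $\Omega\subseteq[n]^k$ such that, for every $t\in\Omega$:*

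1. *for each $y\in S$, at most $k/2$ positions $a$ have $t_a\in y$;*
2. *for each position $a$, fewer than $K$ values $i\in[n]$ have $t^{a\to i}\notin\Omega$.*

**Proof:** Put $h=\lceil k/2\rceil$. The real polynomials in $k$ variables with degree less than $K$ in each variable form a space of dimension $K^k$. We require a polynomial to vanish identically in the remaining variables whenever $h$ of its variables are given values from a single member of $S$. The number of homogeneous linear conditions imposed is at most

$$
2^k\binom kh r^hK^{k-h}\le(16r)^hK^{k-h}<K^k.
$$

So some nonzero polynomial $f$ satisfies them. Let $\Omega=\{t\in[n]^k:f(t)\ne0\}$. This set is nonempty because $n\ge K$, and it has the first property by construction. The second holds because, for $t\in\Omega$, the function $i\mapsto f(t^{a\to i})$ is a nonzero polynomial of degree less than $K$. ∎

**Theorem 5** *Let $d,k$ be positive integers, and let $F$ be a nonempty family of at most $2^k$ subsets of $[n]$, not necessarily uniform. There are $x\in F$ and $W\subseteq[n]$ with $|W|\le404\,dk$ such that every $y\in F$ satisfies*

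$$
|(x\triangle y)\cap W|\ge\tfrac12|x\triangle y|\qquad\text{or}\qquad|(x\triangle y)\setminus W|>d. \tag{5}
$$

**Proof:** Put $r=6dk$, $K=100dk$ and $\lambda=4d$. If $n<K$, take $W=[n]$. So let $n\ge K$. Replacing every member of $F$ by its symmetric difference with one fixed member, we may assume that $\emptyset\in F$. Let $S$ consist of the members of size at most $r$, and take $\Omega$ from Lemma 4.

A probability distribution on $\Omega$ defines a **load vector** $\ell$ by

$$
\ell_i=\lambda\,\mathbf E\,|\{a:t_a=i\}|.
$$

The total load is $\lambda k$. By the first property of $\Omega$, the load on any member of $S$ is at most $\lambda k/2$. Choose $x\in S$ and a distribution on $\Omega$ to maximize

$$
g(x,\ell)=\sum_{i\in x}\bigl(2\min\{1,\ell_i\}-1\bigr).
$$

The maximum exists by compactness, and it is nonnegative since $\emptyset\in S$. Therefore

$$
|x|\le2\sum_{i\in x}\ell_i\le\lambda k=4dk. \tag{6}
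$$

Define the **surplus** $s_i$ to be $\max\{\ell_i-1,0\}$ for $i\in x$, and $\ell_i$ for $i\notin x$. This is the part of the load that contributes nothing to $g$. We have $\sum_is_i\ge\sum_{i\notin x}\ell_i\ge\lambda k/2$.

Consider the following experiment. Draw $t$ from the chosen distribution, and independently draw a uniform position $a\in[k]$. Declare the outcome **free** with probability $s_{t_a}/\ell_{t_a}$. Since $\Pr(t_a=i)=\ell_i/(\lambda k)$,

$$
\Pr(\text{free and }t_a=i)=\frac{s_i}{\lambda k},\qquad\Pr(\text{free})\ge\frac12. \tag{7}
$$

Let $b_i=\Pr(t^{a\to i}\notin\Omega)$. The second property of $\Omega$ gives $\sum_ib_i<K$. Put

$$
W=x\cup\{i:b_i>1/4\}.
$$

By (6), $|W|\le4dk+4K=404\,dk$.

Suppose that some $y\in F$ violates (5). Write $H=(x\triangle y)\cap W$ and $Q=(x\triangle y)\setminus W$, so that $|H|<|Q|\le d$. Since $x\subseteq W$, we have $Q\subseteq y\setminus x$. Also $|y|\le|x|+2d\le r$, so $y\in S$.

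We now move surplus load onto $Q$. Extend the experiment by drawing $i\in Q$ uniformly and independently. Replace $t$ with $t^{a\to i}$ if the outcome is free and $t^{a\to i}\in\Omega$, and otherwise keep $t$. This gives a new distribution on $\Omega$. Let $\ell'$ be its load vector.

By (7), the load removed from any element $j$ is at most $s_j/k\le s_j$. The load added to each $i\in Q$ is at least

$$
\frac{\lambda}{|Q|}\left(\frac12-b_i\right)\ge\frac{\lambda}{4d}=1.
$$

Hence $\ell'_j\ge\min\{1,\ell_j\}$ for $j\in x$, and $\ell'_i\ge1$ for $i\in Q$.

Compare $g(y,\ell')$ with $g(x,\ell)$. The terms indexed by $x\cap y$ have not decreased. Each element of $Q$ adds a term equal to $1$. Each element of $H$ adds or removes a term of absolute value at most $1$. Thus

$$
g(y,\ell')\ge g(x,\ell)+|Q|-|H|>g(x,\ell),
$$

contrary to maximality. ∎

The bound in Theorem 5 is best possible apart from the constant. If $F$ consists of all unions of $k$ disjoint blocks of size $d$, then $W$ must contain at least half of each block, whichever $x$ is chosen.

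We turn to the distant competitors. Here any $x$ will do, and we use the standard device of a change of measure.

**Lemma 6** *Let $J,N$ be positive integers and let $x\subseteq[n]$. Let $G$ be a family of at most $N$ subsets $y$ of $[n]$, each with $|y|=|x|$ and $|x\setminus y|\ge8J^2\ln(4JN)$. Then, for a uniformly random ordering,*

$$
\Pr(x\text{ dominates every }y\in G)\ge\frac14\exp\left(-\frac{24\,n\ln(eJ)}{J^2}\right).
$$

**Proof:** Put $u_i=\min\{i,2J+1-i\}$ for $0\le i\le2J+1$, and $u_{2J+2}=0$. Let

$$
Z=\sum_{i=0}^{2J+1}u_i=J(J+1),\qquad Z'=\sum_{i=0}^{2J+1}(u_i+1)\le3Z.
$$

Divide $(0,1)$ into consecutive intervals $B_0,\ldots,B_{2J+1}$, where $B_i$ has length $(u_i+1)/Z'$.

We generate biased weights as follows. Each element independently receives a label $j\in\{1,\ldots,2J\}$ with probability $u_j/Z$. Its weight is then drawn uniformly from $B_{j-1}$ if the element is in $x$, and from $B_{j+1}$ otherwise.

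Fix $y\in G$ and let $h=|x\setminus y|=|y\setminus x|$. Let $X_i$ count the elements of $x\setminus y$ with label at most $i$, and let $Y_i$ count those of $y\setminus x$ with label at most $i-1$. For $t\in B_i$, at least $X_i$ elements of $x\setminus y$ and at most $Y_i$ elements of $y\setminus x$ have weight at most $t$. So $x$ dominates $y$ if $X_i\ge Y_i$ for all $i$. This inequality is automatic for $i=0$ and $i=2J+1$.

For $1\le i\le2J$, put $s=(u_1+\cdots+u_i)/Z$ and $s'=s-u_i/Z$. Pairing the elements of $x\setminus y$ with those of $y\setminus x$, we write $X_i-Y_i$ as a sum of $h$ independent variables. Each equals $1$ with probability $\alpha=s(1-s')$, equals $-1$ with probability $\beta=s'(1-s)$, and is otherwise $0$. We have

$$
\alpha-\beta=\frac{u_i}Z,\qquad
\alpha\le\min\{s,1-s'\}\le\frac{u_i(u_i+1)}{2Z}\le\frac{u_i^2}Z,
$$

where we evaluate $s$ if $i\le J$ and $1-s'$ if $i>J$. Consequently

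$$
(\sqrt\alpha-\sqrt\beta)^2\ge\frac{(\alpha-\beta)^2}{4\alpha}\ge\frac1{4Z}\ge\frac1{8J^2}.
$$

If $\beta=0$, then $X_i\ge Y_i$ with probability one. Otherwise, Markov's inequality applied to $(\beta/\alpha)^{(X_i-Y_i)/2}$ bounds the probability of $X_i<Y_i$ by

$$
\left(1-(\sqrt\alpha-\sqrt\beta)^2\right)^h\le e^{-h/(8J^2)}\le\frac1{4JN}.
$$

Summing over $i$ and $y$, we find that for the biased weights $x$ dominates all of $G$ with probability at least $1/2$.

It remains to remove the bias. Let $D$ be the integral over $(0,1)$ of the squared density of one biased weight. By symmetry it is the same inside and outside $x$, namely

$$
D=\frac{Z'}{Z^2}\sum_{i=0}^{2J+1}\frac{u_{i+1}^2}{u_i+1}.
$$

The numbers $\delta_i=u_i+1-u_{i+1}$ lie in $\{0,1,2\}$ and sum to $Z'-Z$. Hence

$$
\sum_{i=0}^{2J+1}\frac{u_{i+1}^2}{u_i+1}
=2Z-Z'+\sum_{i=0}^{2J+1}\frac{\delta_i^2}{u_i+1}
\le2Z-Z'+8\sum_{j=1}^{J+1}\frac1j.
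$$

Using $Z'(2Z-Z')\le Z^2$, $Z'\le3Z$ and $\sum_{j=1}^{J+1}1/j\le\frac{J+1}J\ln(eJ)$, we get

$$
D\le1+\frac{24\ln(eJ)}{J^2}.
$$

If $p$ is the probability of our event for independent uniform weights, the Cauchy–Schwarz inequality gives $1/4\le pD^n$. The lemma follows. ∎

We combine the two kinds of competitors by Harris's inequality [5]. It states that two events which are increasing in each of finitely many independent real random variables satisfy $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$. This brings us to the main result.

**Theorem 7** *There are absolute constants $c,C>0$ and $n_0$ such that, for all $n\ge n_0$ and $N\ge n$,*

$$
\exp\left(-C\,m\sqrt n\,\Lambda\right)\le\mu(n,N)\le\gamma(n,N)\le\exp\left(-c\,m\sqrt n/\Lambda\right).
$$

*Here the minima are over uniform families, and $m$ and $\Lambda$ are given by (1).*

**Proof:** The middle inequality follows from (4).

*The first inequality.* Let $F$ be uniform with $|F|\le N$. If $\ln N\ge\sqrt n$, the claim follows from (4). So assume that $m=\ln N<\sqrt n$. Apply Theorem 5 with $d=\lceil128\sqrt n\,\rceil$ and $k=\lceil\log_2N\rceil$. We obtain $x\in F$ and a set $W$ of size $v\le C_1m\sqrt n$, where $C_1\ge1$ is absolute.

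Call $y\in F$ *covered* if $W$ contains at least half of $x\triangle y$. Let $A$ be the event that $x$ dominates all covered members of $F$, and let $B$ be the event that it dominates all the others.

We claim that $A$ occurs whenever the elements of $W\cap x$ are the cheapest of all and those of $W\setminus x$ are the most expensive. Fix a threshold $t$ and let $P=\{i:w_i\le t\}$. If $P\subseteq W\cap x$, or if $[n]\setminus P\subseteq W\setminus x$, then the inequality in (3) is immediate. Otherwise $P$ contains $W\cap x$ and is disjoint from $W\setminus x$. For a covered $y$, uniformity then gives

$$
|x\cap P|-|y\cap P|
\ge|(x\setminus y)\cap W|-|(y\setminus x)\setminus W|
=|(x\triangle y)\cap W|-\tfrac12|x\triangle y|\ge0.
$$

This proves the claim. It follows that $\Pr(A)\ge2^{-v}/\binom nv$, and so

$$
-\ln\Pr(A)\le v\ln\frac{2en}v\le2C_1m\sqrt n\,\Lambda, \tag{8}
$$

where the middle expression is $0$ if $v=0$. For the last step, if $v\le m\sqrt n$ we use that $v\ln(2en/v)$ is increasing on $[0,n]$. If $v>m\sqrt n$ we use $\ln(2en/v)\le2\Lambda$.

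By (5), every member $y$ that is not covered has $|x\setminus y|>d/2\ge64\sqrt n$. Let $J=\lceil(\sqrt n/m)^{1/2}\rceil$, so that $\sqrt n/m\le J^2\le4\sqrt n/m$. For large $n$ we have $4J\le n\le N$, and therefore

$$
8J^2\ln(4JN)\le16J^2m\le64\sqrt n.
$$

Since $\ln(eJ)\le2\Lambda$, Lemma 6 gives

$$
-\ln\Pr(B)\le\ln4+48\,m\sqrt n\,\Lambda. \tag{9}
$$

Both $A$ and $B$ are increasing in the independent variables $-w_i$ for $i\in x$ and $w_i$ for $i\notin x$. By Proposition 1 and Harris's inequality, $\mu(F)\ge\Pr(A)\Pr(B)$. Now (8) and (9) give the required bound.

*The last inequality.* If $m<40\Lambda$, use Proposition 2 with $q=\lfloor\sqrt n/2\rfloor$. The family has at most $n$ elements in its ground set and at most $n\le N$ members. It satisfies $\gamma(F)\le e^{-\Omega(\sqrt n)}$, which suffices in this case.

Otherwise put

$$
q=\left\lfloor\sqrt{n/2}\right\rfloor,\qquad k=\left\lfloor\frac m{40\Lambda}\right\rfloor\ge\frac m{80\Lambda}.
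$$

For large $n$ we have $q\ge\max\{8,\sqrt n/2\}$ and $1\le k\le q/4$. Let $F$ be the family of Proposition 3.

The function $\varphi(u)=u\ln(e\sqrt n/u)$ is increasing on $(0,\sqrt n]$. Since $\ln q\le\varphi(1)\le\varphi(k)$ and $\ln\binom qk\le\varphi(k)$,

$$
\ln|F|\le6\varphi(k)\le\frac{6m}{40\Lambda}\bigl(\Lambda+\ln(40\Lambda)\bigr)\le m\le\ln N.
$$

Here we used $\ln(40\Lambda)\le4\Lambda$ for $\Lambda\ge1$. Finally,

$$
\gamma(F)\le2^{1-kq/2}\le2^{-kq/4}\le2^{-m\sqrt n/(640\Lambda)}.
$$

This completes the proof. ∎

**Corollary 8** *Let $N=N(n)\ge n$ and let $n\to\infty$.*

1. *If $\ln N=n^{o(1)}$, then $\mu(n,N)=\exp(-n^{1/2+o(1)})$.*
2. *$\mu(n,N)=e^{-\Omega(n)}$ if and only if $\ln N=\Omega(\sqrt n)$.*

*The same statements hold for $\gamma(n,N)$.*

**Proof:** In the first case both $m$ and $\Lambda$ are $n^{o(1)}$. For the second, put $u=m/\sqrt n\in(0,1]$. Theorem 7 places both $-\frac1n\ln\mu(n,N)$ and $-\frac1n\ln\gamma(n,N)$ between $cu/\ln(e/u)$ and $Cu\ln(e/u)$. Each of these bounds stays away from zero exactly when $u$ does. ∎

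# 5 Closing Remarks

The negative reading of [7] can be made very strong. A problem may have fewer feasible solutions than variables, and be meaningful for all interval data, yet have a meaningful optimum for only a fraction $e^{-\Omega(\sqrt n)}$ of the strict rankings. The square root cannot be replaced by a higher power of $n$ for uniform problems with polynomially many solutions.

Our constructions use nothing about a meaningful optimum except that it is greedy from both ends. One might hope to exclude many more orderings by adding further necessary conditions. Theorem 7 limits what can be gained in the worst case: for $N\ge n$, the exponents of $\mu(n,N)$ and $\gamma(n,N)$ differ by a factor of at most $O(\Lambda^2)$. This is a statement about the two minima, and it does not compare $\mu(F)$ with $\gamma(F)$ for an individual problem.

Two gaps remain. The first is the factor $\Lambda^2$ itself. For polynomial $N\ge n$, we know only that $-\ln\mu(n,N)$ lies between constant multiples of $\sqrt n$ and $\sqrt n\log^2n$. The second is the range in which $N$ is much smaller than $n$. For large $N\le n$, Proposition 2 gives $\mu(n,N)\le e^{-\Omega(\sqrt N)}$. We do not know whether this exponent is correct up to a power of $\log n$.
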